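# The Statistical Price of Doubly Non-negative Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarially reweighted kernel regression perturbs the Gram matrix of the smoothing kernel, so it calls for a kernel that is both non-negative and positive definite. The most efficient non-negative kernel, Epanechnikov's, is not positive definite. The Gaussian kernel is, but its efficiency decays exponentially in the dimension $d$. We determine how much of this loss is unavoidable. The best efficiency of a doubly non-negative kernel converges to exactly $1/3$ as $d\to\infty$, and the triangular kernel is optimal for $d=1$. If the Gram matrices must also be completely positive, as they are for every kernel with non-negative features, the exponential loss returns. For that class we find the optimum in every dimension $d\ge5$. It is of order $\sqrt d\,(27/32)^{d/2}$.

## 1 Introduction

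Given samples $(z_i,y_i)_{i=1}^N$ in $\mathbb R^d\times\mathbb R$, a query point $z_0$ and a bandwidth $h$, kernel regression solves
$$\min_\beta\ \sum_{i=1}^N K\Big(\frac{z_i-z_0}{h}\Big)\,\ell(\beta,z_i,y_i).\tag{1}$$
To first order, the accuracy of the solution depends on $K$ through a single number.

**Example 1.1 (Local constant and local linear regression).** Normalize $K$ to be an even probability density with identity covariance. Under the usual regularity conditions, the Nadaraya–Watson (NW) and locally linear estimators have leading bias $c_1h^2$ and leading variance $c_2\|K\|^2/(Nh^d)$, where $c_1,c_2$ do not depend on $K$; see, e.g., [2]. The sample size needed for a given accuracy is therefore asymptotically proportional to $\|K\|^2=\int K^2$.

Among non-negative kernels, this quantity is minimized by a rescaling of the Epanechnikov kernel $E(z)=(1-|z|^2)_+$ [3, 4, 5]. The *efficiency* of $K$ is the sample size needed by $E$ divided by that needed by $K$.

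Le, Nguyen, Yamada, Blanchet and Nguyen [1] robustify (1) by placing the weights in the first row of a matrix that an adversary may perturb. This matrix must be doubly non-negative, that is, positive semidefinite with non-negative entries. They recommend the Gram matrix of $K$, which restricts the kernel to the following class.

**Definition 1.2 (Doubly non-negative kernel).** A continuous kernel belongs to $\mathcal D_d$ if all its Gram matrices $[K(z_i-z_j)]$ are doubly non-negative. By Bochner's theorem, this means $K\ge0$ and $\widehat K\ge0$.

The usual way to obtain both properties is to use non-negative features.

**Definition 1.3 (Completely positive kernel).** A continuous kernel belongs to $\mathcal C_d$ if each of its Gram matrices equals $BB^\top$ for some entrywise non-negative matrix $B$.

Clearly $\mathcal C_d\subseteq\mathcal D_d$. Completely positive matrices form a closed convex cone, so $\mathcal C_d$ contains the convolution squares $f*f$ of even non-negative kernels, and their mixtures. In particular, it contains the class $\mathcal G_d$ of continuous Gaussian scale mixtures. The Gaussian, Laplacian, Cauchy, Matérn and rational quadratic kernels named in [1] are all such mixtures.

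The Epanechnikov kernel is not in $\mathcal D_d$. We ask: *how much efficiency must be given up to make the Gram matrices doubly non-negative?* The question also matters for density estimation. By a theorem of Cline [6], a probability density is an admissible kernel for mean integrated squared error exactly when its Fourier transform is non-negative.

It is well known that many smoothing kernels are not positive definite [7, 8], and the cone of non-negative positive definite functions is studied in [9]. The closest extremal result we know is due to Kravitz and Steinerberger [10]; see also [11]. They show that the triangle is the smoothest discrete average with fixed support and non-negative Fourier transform, in an operator-norm sense. White [12] minimizes $\|f*f\|$ on the line under a support constraint. We have found no earlier solution of the efficiency problem over $\mathcal D_d$ or $\mathcal C_d$.

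**Contributions.**

- We prove that the best efficiency in $\mathcal D_d$ tends to $1/3$. Double non-negativity therefore costs only a bounded factor in sample size, uniformly in the dimension. We also solve the problem for $d=1$.
- We compute the best efficiency in $\mathcal C_d$ for every $d\ge5$. It is exponentially small, so the two cones are exponentially far apart in statistical terms.

Our optimality proofs use dual certificates, in the manner of linear programming bounds for sphere packing [13]. Our construction uses Makai's Sturm-comparison approach to Bessel integrals [14]. The completely positive case uses a random-walk formula of Borwein, Straub and Vignat [15].

**Organization of the paper.** Section 2 expresses efficiency as an angle. Sections 3 and 4 treat $\mathcal D_d$ and $\mathcal C_d$. Section 5 gives numerical values. Complete proofs are in the Appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the $L^2$ inner product and norm. The Fourier transform is $\widehat K(\xi)=\int K(z)e^{-i\xi\cdot z}dz$. The density of $\mathcal N(0,s^2I)$ is $\phi_s$, and $\mathrm B$ is the beta function.

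## 2 An Efficiency Framework for Smoothing Kernels

**Assumption 2.1 (Regularity conditions).** Throughout, a kernel is an even, non-negative, non-zero function in $L^1\cap L^2(\mathbb R^d)$ with finite second moment.

**Definition 2.2 (Efficiency).** Let $\Sigma_K$ be the covariance matrix of the density $K/\int K$. Set
$$\Lambda(K)=\frac{\|K\|^2}{(\int K)^2}\sqrt{\det\Sigma_K},\qquad \operatorname{eff}(K)=\frac{\Lambda(E)}{\Lambda(K)}.$$
The efficiency of a class of kernels is the supremum over its members.

The constant $\Lambda$ is invariant under invertible linear changes of variables. It equals $\|K\|^2$ under the normalization of Example 1.1. Kernels are not assumed to be radial or compactly supported.

**Lemma 2.3 (Efficiency as an angle).** Let $q(z)=1-|z|^2$. For every kernel $K$,
$$\operatorname{eff}(K)=\max_{L\text{ invertible}}\ \frac{\langle q,K\circ L\rangle_+^2}{\|E\|^2\,\|K\circ L\|^2}.$$

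The next lemma allows us to work with unbounded kernels.

**Lemma 2.4 (Smoothing).** If $K$ is a kernel with $\widehat K\ge0$, then $K*\phi_s\in\mathcal D_d$ is strictly positive definite, and $\operatorname{eff}(K*\phi_s)\to\operatorname{eff}(K)$ as $s\to0$.

**Remark 2.5 (Connection to adversarial reweighting).** Normalize $K(0)=1$, and take either uncertainty set of [1] with radius $\rho=o(h^{2d+4})$. The reweighted NW estimate then differs from the NW estimate by $o_P(h^2)$; see Appendix A.1. At the optimal bandwidth order, the same efficiency therefore governs both.

**Remark 2.6 (Choice of the nominal matrix).** The appendix of [1] shows that arbitrary non-negative weights can be completed to a doubly non-negative arrowhead matrix. That completion discards the similarities between training samples. Our results concern the Gram matrix, which retains them.

## 3 Efficiency of Doubly Non-negative Kernels

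**Theorem 3.1 (One dimension).** We have $\operatorname{eff}(\mathcal D_1)=\operatorname{eff}(\mathcal C_1)=\sqrt{243/250}$. Up to scaling, the unique maximizer is $T(z)=(1-|z|)_+$.

Our main result concerns high dimensions.

**Theorem 3.2 (High dimensions).**
$$\lim_{d\to\infty}\operatorname{eff}(\mathcal D_d)=\frac13 .$$
In particular, $\inf_d\operatorname{eff}(\mathcal D_d)>0$.

**Sketch of Proof of Theorem 3.2.** We reduce to radial kernels and set
$$\alpha=\frac d2-1,\qquad \nu=\alpha+2,\qquad j(t)=\sqrt t\,J_\alpha(t),\qquad \mathcal Hv(\xi)=\int_0^\infty v(r)j(r\xi)\,dr.$$
The Hankel transform $\mathcal H$ is self-adjoint and unitary on $L^2(0,\infty)$. The *profile* of a radial function $K$ is $v_K(r)=r^{(d-1)/2}K(r)$. Passing to profiles preserves inner products up to a common factor, and $\widehat K\ge0$ is equivalent to $\mathcal Hv_K\ge0$. Sonine's integral and direct integration give
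$$\mathcal Hv_E(\xi)=2\xi^{-3/2}J_\nu(\xi),\qquad \|v_E\|^2=\frac1{(\nu-1)\nu(\nu+1)}.\tag{2}$$

For large $d$, the transform in (2) is a fast oscillation $a\cos\theta$ with a slowly varying envelope $a$. Adding the envelope gives $a(1+\cos\theta)\ge0$, which triples the mean square. The inverse transform of the envelope is approximately a non-negative function on the unit ball, so this correction is compatible with $K\ge0$. The next proposition gives an exact version.

**Proposition 3.3 (An asymptotically optimal kernel).** Let $\delta=\alpha^{-3/5}$, $\varepsilon=\alpha^{-1/40}$ and $w(r)=\max\{1-r^2,\delta\}$. Put $g(r)=r\,w(r)^{-1/4}+\varepsilon\,w(r)^{-1/3}$ for $r\le1$, and $g(r)=0$ for $r>1$. For all sufficiently large $d$, the kernel
$$K_d(z)=E(z)+\sqrt{\frac{8}{\pi\alpha^3}}\ \frac{g(|z|)}{|z|^{(d-1)/2}}$$
satisfies $\widehat K_d\ge0$ and $\operatorname{eff}(K_d)\ge\frac13-O(d^{-1/40})$.

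The harmonics $\cos n\theta$ with $n\ge2$ would allow a cheaper correction. However, they correspond to weight outside the unit ball, where the profile of $q$ is very negative. A certificate built from the Fejér kernel turns this observation into the matching bound.

**Proposition 3.4 (Upper bound).** $\limsup_{d\to\infty}\operatorname{eff}(\mathcal D_d)\le1/3$.

Theorem 3.2 follows from these two propositions and Lemma 2.4.

## 4 Efficiency of Completely Positive Kernels

Let $\sigma$ be the uniform probability measure on the unit sphere. The convolution $\sigma*\sigma$ has the density
$$K_\circ(z)\ \propto\ |z|^{-1}(4-|z|^2)_+^{(d-3)/2}.$$

**Theorem 4.1 (Exact optimum).** For every $d\ge5$,
$$\operatorname{eff}(\mathcal C_d)=\operatorname{eff}(K_\circ)=\frac{d(d+2)}{d+4}\Big(\frac{2d}{d+4}\Big)^{d/2}\frac{\mathrm B\big(\frac{d-1}2,\frac{d-1}2\big)^2}{\mathrm B\big(\frac d2-1,\,d-2\big)}.$$
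As $d\to\infty$, this is asymptotic to $\frac{128}{27e^2}\sqrt{\pi d/6}\,(27/32)^{d/2}$.

Hence, in high dimension, every kernel in $\mathcal D_d$ with efficiency bounded away from zero has a Gram matrix that is not completely positive. Such a kernel has no non-negative feature map. Gaussian scale mixtures lose a further exponential factor.

**Proposition 4.2 (Scale mixtures).** The Gaussian kernel is optimal in $\mathcal G_d$, and
$$\operatorname{eff}(\mathcal G_d)=\frac{d(d+2)}{d+4}\,\Gamma\Big(\frac d2\Big)\Big(\frac4{d+4}\Big)^{d/2}\sim\frac{2\sqrt{\pi d}}{e^2}\Big(\frac2e\Big)^{d/2}.$$

**Sketch of Proof of Theorem 4.1.** Consider minimizing $\|f*f\|^2$ over symmetric probability measures $f$ with a fixed second moment. The first-order condition at $f=\sigma$ is the following inequality.

**Lemma 4.3 (Tangent inequality).** Let $F(|z|^2)$ be the density of $\sigma*\sigma*\sigma$. If $d\ge5$, then
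$$F(t)\ge F(1)\Big(1-\frac d8(t-1)\Big)\qquad\text{for all }t\ge0.$$

The lemma implies that $K_\circ$ minus a suitable quadratic is a copositive kernel. Such a kernel has non-negative inner product with every member of $\mathcal C_d$, which proves optimality over the whole class.

## 5 Numerical Values

The table evaluates the closed forms of Section 4 at the dimensions of the four main datasets in [1].

| Dataset | Abalone | KIN | CPU | Bank |
|---|---|---|---|---|
| $d$ | 7 | 8 | 21 | 32 |
| $\operatorname{eff}(\mathcal G_d)$ | 0.552 | 0.494 | 0.096 | 0.021 |
| $\operatorname{eff}(\mathcal C_d)$ | 0.868 | 0.833 | 0.395 | 0.185 |

These are ratios of sample sizes. At equal sample sizes and optimal bandwidths, the asymptotic mean squared error exceeds that of $E$ by the factor $\operatorname{eff}^{-4/(d+4)}$. As $d\to\infty$, this factor tends to $(e/2)^2\approx1.85$ for $\mathcal G_d$, to $(32/27)^2\approx1.40$ for $\mathcal C_d$, and to $1$ for $\mathcal D_d$.

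**Concluding Remarks.** In high dimension, doubly non-negative Gram matrices cost a factor of three in sample size, while completely positive ones cost an exponential factor. As usual for kernel efficiency, the limit $N\to\infty$ is taken first. The kernel $K_d$ is singular at the origin, like the interpolating kernels of [16], and we make no claim about its finite-sample performance. We have not determined $\operatorname{eff}(\mathcal D_d)$ for individual $d\ge2$, nor $\operatorname{eff}(\mathcal C_d)$ for $d=2,3,4$.

## A Proofs

### A.1 Proofs of Section 2

**Proof of Lemma 2.3.** For every kernel,
$$\frac{\langle q,K\rangle_+^2}{\|K\|^2}=\frac{(1-\operatorname{Tr}\Sigma_K)_+^2\sqrt{\det\Sigma_K}}{\Lambda(K)}.$$
Replacing $K$ by $K\circ L$ leaves $\Lambda$ unchanged and lets the covariance range over all positive definite matrices. By the AM–GM inequality and one-variable calculus, the numerator on the right is largest at $I/(d+4)=\Sigma_E$. Taking $K=E$ and using $\langle q,E\rangle=\|E\|^2$ shows that this largest value is $\Lambda(E)\|E\|^2$. ∎

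**Proof of Lemma 2.4.** The function $K*\phi_s$ is continuous and non-negative. Its Fourier transform is integrable, non-negative, and positive near the origin, which gives strict positive definiteness. It has the same mass as $K$, has covariance $\Sigma_K+s^2I$, and converges to $K$ in $L^2$. ∎

**Proof of Remark 2.5.** The Gram matrix $\widehat\Omega$ has unit diagonal. For $\rho\le1$, every $\Omega$ in either uncertainty set satisfies $\max_{i,k}|\Omega_{ik}-\widehat\Omega_{ik}|=O(\sqrt\rho)$. For the log-determinant divergence, this holds because the eigenvalues of $\widehat\Omega^{-1/2}\Omega\widehat\Omega^{-1/2}$ are $1+O(\sqrt\rho)$. For the Bures–Wasserstein divergence, apply Cauchy–Schwarz to an optimal coupling of the two Gaussians.

By [1, Lemmas 3.3 and 4.3], the reweighted estimate satisfies $\sum_i\Omega^\star_{0i}(y_i-\beta^\star)=0$ for a worst-case matrix $\Omega^\star$. Hence
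$$\beta^\star-\beta_{\rm NW}=\frac{\sum_i(\Omega^\star_{0i}-\widehat\Omega_{0i})(y_i-\beta_{\rm NW})}{\sum_i\Omega^\star_{0i}}.$$
In the setting of Example 1.1, the numerator is $O_P(N\sqrt\rho)$ and the denominator is of order $Nh^d$. The ratio is $o_P(h^2)$. ∎

### A.2 Proofs of Section 3

**Proof of Theorem 3.1.** Scale $K\in\mathcal D_1$ to have mass $1$ and variance $1/6$, as $T$ does. The function
$$P(z)=\pi^{-2}\sum_{k\ge1}k^{-2}\cos(2\pi kz)$$
equals $z^2-|z|+\frac16$ on $[-1,1]$ and is at most $\frac16$ everywhere. Thus $T(z)\ge\frac56-z^2+P(z)$ on $\mathbb R$. Since $\widehat K\ge0$, we have $\int KP\ge0$, and so $\langle K,T\rangle\ge\frac23=\|T\|^2$. It follows that
$$\|K\|^2\ge\|T\|^2+\|K-T\|^2.$$
Finally, $T=\mathbf 1_{[-1/2,1/2]}*\mathbf 1_{[-1/2,1/2]}\in\mathcal C_1$, with $\Lambda(T)=2/(3\sqrt6)$ and $\Lambda(E)=3/(5\sqrt5)$. ∎

We use the following classical facts for $\mu\ge1$.

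- **(B1)** We have $J_\mu>0$ on $(0,\mu]$ and $|J_\mu|\le\mu^{-1/3}$ on $(0,\infty)$. For $t>\mu$, we have $|J_\mu(t)|\le\sqrt{2/\pi}\,(t^2-\mu^2)^{-1/4}$. See [17, §§13.74, 15.3] and [18]. In particular, $\sup_t\sqrt t\,|J_\mu(t)|\le2\mu^{1/6}$.
- **(B2)** For $0<x<1$, we have $J_\mu(\mu x)\le(2\pi\mu)^{-1/2}(1-x^2)^{-1/4}e^{-\mu(1-x^2)^{3/2}/3}$. This is the bound of [17, §8.5] combined with $\operatorname{artanh}s-s\ge s^3/3$.
- **(B3)** Let $\vartheta(x)=\int_1^x\sqrt{1-s^{-2}}\,ds$. As $\mu\to\infty$, locally uniformly in $x>1$ [19, §§10.19–10.20],
$$J_\mu(\mu x)=\sqrt{2/(\pi\mu)}\,(x^2-1)^{-1/4}\big[\cos(\mu\vartheta(x)-\pi/4)+o(1)\big].$$
- **(B4)** As $\mu\to\infty$, we have $\mu^{1/3}J_\mu(\mu+\tau\mu^{1/3})\to2^{1/3}\operatorname{Ai}(-2^{1/3}\tau)$ locally uniformly in $\tau\in\mathbb R$ [19, §§10.19–10.20].
- **(B5)** $\int_0^\infty t^{-3/2}J_\mu(t)\,dt=2^{-3/2}\,\Gamma(\frac\mu2-\frac14)/\Gamma(\frac\mu2+\frac54)$ [17, §13.24].

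In the next two proofs, $c$ and $C$ denote positive absolute constants, and $\alpha$ is sufficiently large. We first show that the primitive of $j$ is close to a step function.

**Lemma A.1 (Approximate step).** There is a number $A=\sqrt\alpha\,(1+O(1/\alpha))$ such that $U(t)=A^{-1}\int_0^tj$ satisfies:

(a) $|U(\alpha x)-\mathbf 1_{x>1}|\le C\alpha^{-1/2}\big(1-\min\{x,1/x\}\big)^{-3/4}$ for all $x>0$ with $x\ne1$;

(b) $U(t)\ge c$ for all $t\ge\alpha$.

*Proof.* We have $j''+Qj=0$, where $Q(t)=1-(\alpha^2-\frac14)/t^2$ is strictly increasing. By Sturm comparison, each arch of $|j|$ after the first, reflected about its left endpoint, lies under the preceding arch. The areas of successive arches therefore decrease strictly, as in [14].

Fix $t>\alpha$ and put $\lambda=1-\alpha^2/t^2$. On $[t,\infty)$ we have $Q\ge\lambda$, so every zero-free interval has length at most $\pi\lambda^{-1/2}$. By (B1), also $|j|\le\lambda^{-1/4}$ there. Split an integral starting at $t$ at the first zero of $j$. The remainder is an alternating sum with decreasing terms, so
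$$\Big|\int_t^{t'}j\Big|\le2\pi\lambda^{-3/4}\qquad\text{for all }t'>t.\tag{3}$$
The differential equation gives $\int_0^{t'}j=(\alpha^2-\frac14)\int_0^{t'}s^{-2}j(s)\,ds-j'(t')$. Let $t'\to\infty$ along the zeros of $j'$. By (B5), the limit is
$$A:=\Big(\alpha^2-\frac14\Big)\,2^{-3/2}\,\frac{\Gamma(\frac\alpha2-\frac14)}{\Gamma(\frac\alpha2+\frac54)}=\sqrt\alpha\,(1+O(1/\alpha)).$$
Now (3) proves (a) for $x>1$. For $x<1$, use (B2) and $e^{-u}\le1/u$ to get
$$0\le\int_0^{\alpha x}j\le3\int_0^x(1-s^2)^{-7/4}ds\le4(1-x)^{-3/4}.$$

We turn to (b). By (a), there is an absolute $\tau_1$ such that $U(t)\ge\frac12$ for $t\ge\alpha+\tau_1\alpha^{1/3}$. The function $k(\tau)=2^{1/3}\operatorname{Ai}(-2^{1/3}\tau)$ solves $k''+2\tau k=0$. By the same comparison, its arches have strictly decreasing areas, starting with the unbounded positive arch. Thus $\int_{-\infty}^\tau k>0$ for every $\tau$, and we can fix $\tau_0>0$ with $\min_{0\le\tau\le\tau_1}\int_{-\tau_0}^\tau k>0$. Since $j\ge0$ on $[0,\alpha]$, (B4) gives
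$$U(\alpha+\tau\alpha^{1/3})\ge\int_{-\tau_0}^\tau k-o(1)$$
uniformly for $0\le\tau\le\tau_1$. ∎

**Proof of Proposition 3.3.** The profile of $K_d$ is $v_E+p$, where $p=\sqrt{8/\pi}\,\alpha^{-3/2}g$. It is bounded, non-negative and supported in $[0,1]$, so $K_d$ is a kernel.

*Step 1: reduction.* For $\xi\le\alpha$, (B1) gives $\mathcal H(v_E+p)(\xi)\ge0$. Let $\xi>\alpha$ and $r=\alpha/\xi$. By (2), it suffices to show $G\ge D$, where
$$G=\frac\xi A\,\mathcal Hg(\xi),\qquad D=\frac{\sqrt\alpha}{A}\,r\sqrt{\frac{\pi\xi}2}\,|J_\nu(\xi)|.$$
The function $g$ is Lipschitz on $[0,1]$. Integration by parts gives
$$G=g(r)+g(1)\big(U(\xi)-1\big)-\int_0^1g'(s)\big(U(s\xi)-\mathbf 1_{s>r}\big)\,ds.\tag{4}$$

*Step 2: the integral in (4).* We have $|g'|\le Cw^{-4/3}$. Lemma A.1(a), with $x=s/r$, gives
$$|U(s\xi)-\mathbf 1_{s>r}|\le C\alpha^{-1/2}|s-r|^{-3/4}\qquad(0<s\le1).\tag{5}$$
Since $w$ is 2-Lipschitz, $w(s)\ge w(r)/2$ when $|s-r|\le w(r)/4$. On the complementary set we use $\int_0^1w^{-4/3}\le C\delta^{-1/3}$. As $w(r)\ge\delta$, we obtain
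$$\int_0^1\frac{w(s)^{-4/3}}{|s-r|^{3/4}}\,ds\le Cw(r)^{-13/12}+C\delta^{-1/3}w(r)^{-3/4}\le C\delta^{-3/4}w(r)^{-1/3}.$$
The integral in (4) is therefore at most $C\eta\,w(r)^{-1/3}$ in absolute value, where
$$\eta=\alpha^{-1/2}\delta^{-3/4}=\alpha^{-1/20}=o(\varepsilon).$$

*Step 3: the case $1-r^2\ge\delta$.* Here $1-r\ge w(r)/2$. Also $g(1)\le2\delta^{-1/3}$. By (5) at $s=1$, the middle term of (4) is at most $C\eta\,w(r)^{-1/3}$ in absolute value. Moreover,
$$1-\nu^2/\xi^2\ge w(r)-5/\alpha\ge w(r)(1-5\alpha^{-2/5}).$$
Hence (B1) gives $D\le r\,w(r)^{-1/4}(1+C\alpha^{-2/5})$, and
$$G-D\ge(\varepsilon-C\eta-C\alpha^{-2/5})\,w(r)^{-1/3}>0.$$

*Step 4: the case $1-r^2<\delta$.* Here $g(r)=g(1)-(1-r)\delta^{-1/4}\ge g(1)-1$. Also $g(1)\ge\varepsilon\delta^{-1/3}$. Lemma A.1(b) and (4) give
$$G\ge(c\varepsilon-C\eta)\delta^{-1/3}-1\ge\tfrac c2\,\alpha^{7/40}.$$
By (B1), $D\le C\alpha^{1/6}$. Since $7/40>1/6$, again $G>D$. This proves $\widehat K_d\ge0$.

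*Step 5: efficiency.* We have $\int_0^1r^2(1-r^2)^{-1/2}dr=\pi/4$ and $\int_0^1(1-r^2)^{-2/3}dr<\infty$. Thus $\|g\|^2\le\pi/4+C\varepsilon$, and (2) gives $\|p\|^2\le(2+C\varepsilon)\|v_E\|^2$. Put $\gamma=\langle v_E,p\rangle/\|v_E\|^2\ge0$. Since $q=E$ on the support of $K_d$, Lemma 2.3 yields
$$\operatorname{eff}(K_d)\ge\frac{(1+\gamma)^2}{3+2\gamma+C\varepsilon}\ge\frac1{3+C\varepsilon}.\qquad∎$$

**Proof of Proposition 3.4.** The class $\mathcal D_d$ is invariant under invertible linear maps. Averaging a kernel over rotations preserves $K\ge0$, $\widehat K\ge0$ and $\langle q,K\rangle$, and does not increase $\|K\|$. By Lemma 2.3 and (2), it therefore suffices to prove
$$\nu^{3/2}\langle v_q,v\rangle\le\big(3^{-1/2}+o(1)\big)\|v\|\tag{6}$$
uniformly over profiles $v$ of radial kernels with $\mathcal Hv\ge0$. Here $v_q(r)=r^{(d-1)/2}(1-r^2)$.

*Step 1: rescaling.* The operator $\mathcal H_\nu f(x)=\sqrt\nu\,\mathcal Hf(\nu x)$ is self-adjoint and unitary. Put $v_0=\nu^{3/2}v_E$, so that $\|v_0\|\to1$, and let $\theta(x)=\nu\vartheta(x)-\pi/4$. By (2) and (B3), locally uniformly on $(1,\infty)$,
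$$\mathcal H_\nu v_0=a\cos\theta+o(1),\qquad a(x)=\sqrt{8/\pi}\,x^{-3/2}(x^2-1)^{-1/4}.\tag{7}$$
The substitution $x=\sec t$ gives $\int_1^\infty a^2=2$.

*Step 2: the certificate.* Fix a non-negative $b\in C_c^\infty(1,\infty)$ and an integer $M\ge2$. Constants may now depend on $b$ and $M$. By non-negativity of the Fejér kernel,
$$\psi=b\,\Big[1+2\sum_{n=1}^{M-1}(-1)^n\Big(1-\frac nM\Big)\cos n\theta\Big]\ge0.$$
Write $\psi=\psi_1+\psi_2$, where $\psi_1=b(1-2m\cos\theta)$ and $m=1-1/M$. Since $\vartheta'>0$ on the support of $b$, the Riemann–Lebesgue lemma and (7) give
$$\|v_0+\mathcal H_\nu\psi_1\|^2=\|v_0\|^2+2\langle\mathcal H_\nu v_0,\psi_1\rangle+\|\psi_1\|^2\ \longrightarrow\ 1-2m\langle a,b\rangle+(1+2m^2)\|b\|^2.\tag{8}$$

*Step 3: the higher harmonics.* The function $u_r(x)=j(\nu rx)$ satisfies $\mathcal Lu_r=r^2u_r$, where
$$\mathcal L=-\frac1{\nu^2}\frac{d^2}{dx^2}+\frac{\alpha^2-1/4}{\nu^2x^2}.$$
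For $2\le n<M$ and smooth $f$ supported in $\operatorname{supp}b$, differentiation gives
$$\mathcal L(fe^{in\theta})=\big(s_nf+O(\nu^{-1}\|f\|_{C^2})\big)e^{in\theta},\qquad s_n(x)=1+(n^2-1)(1-x^{-2}).$$
Choose $R>1$ with $R^2<\min_{\operatorname{supp}b}s_2$. For $0\le r\le R$, the functions $f=b/(s_n-r^2)$ are uniformly bounded in $C^2$. Two integrations by parts show that $\int u_r\,(\mathcal L-r^2)(fe^{in\theta})=0$. Together with (B1), this gives
$$\Big|\int b\,e^{in\theta}u_r\Big|\le C\nu^{-1}\sup|j|\le C\nu^{-5/6}.$$
Thus $|\mathcal H_\nu\psi_2|\le C\nu^{-1/3}$ on $[0,R]$. For $r>R$, (B1) gives $|\mathcal H_\nu\psi_2(r)|\le C\nu^{2/3}$, whereas $\nu^{3/2}v_q(r)\le-\nu^{3/2}(R^2-1)$. For large $d$ we therefore have, pointwise on $(0,\infty)$,
$$\nu^{3/2}v_q+\mathcal H_\nu\psi_2\le v_0+C\nu^{-1/3}\mathbf 1_{[0,R]}.\tag{9}$$

*Step 4: duality.* We have $\langle\mathcal H_\nu\psi,v\rangle=\langle\psi,\mathcal H_\nu v\rangle\ge0$. Since $v\ge0$, (9) and Cauchy–Schwarz give
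$$\nu^{3/2}\langle v_q,v\rangle\le\langle\nu^{3/2}v_q+\mathcal H_\nu\psi,\,v\rangle\le\big(\|v_0+\mathcal H_\nu\psi_1\|+C\nu^{-1/3}\big)\|v\|.$$
Let $d\to\infty$ and apply (8). Then let $M\to\infty$ and $b\to a/3$ in $L^2(1,\infty)$. The limit in (8) tends to $1-\frac43+\frac23=\frac13$, which proves (6). ∎

### A.3 Proofs of Section 4

**Proof of Lemma 4.3.** Let $H_d={}_2F_1(\frac13,\frac23;\frac d2;\cdot)$. The three-step density formula of [15, Section 4], written for the position rather than the distance, states that for $0\le t\le9$,
$$F(t)=c_d\,\frac{(9-t)^{d-2}}{3+t}\,H_d(\zeta),\qquad\zeta=\frac{t(9-t)^2}{(3+t)^3},$$
with a constant $c_d>0$. Put $u=(t-1)/8$. Then
$$\Phi_d(u):=\frac{F(t)}{F(1)}=\frac{(1-u)^{d-2}}{1+2u}\,\frac{H_d(\zeta)}{H_d(1)},\qquad\zeta=1-\frac{27u^2}{(1+2u)^3}\in[0,1].$$
We must show $\Phi_d(u)\ge1-du$. As $F\ge0$, we may assume $-\frac18\le u<\frac1d$.

First let $d=5$ and $u\le0$. On $|z|\le2$, the kernel $K_\circ$ is proportional to $4|z|^{-1}-|z|$. For $t=|z|^2\le1$, integration over the sphere gives
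$$\int|z-z'|^{-1}d\sigma(z')=1-\frac t5,\qquad\int|z-z'|\,d\sigma(z')=1+\frac{2t}5-\frac{t^2}{35}.$$
So $F(t)$ is proportional to $105-42t+t^2$, and $\Phi_5(u)=1-5u+u^2$.

Next let $d=5$ and $u\ge0$. The function $H_5$ is convex on $[0,1]$, and Gauss's summation formula gives $H_5'(1)/H_5(1)=4/9$. Therefore
$$\Phi_5(u)\ge\frac{(1-u)^3}{1+2u}\Big(1-\frac{12u^2}{(1+2u)^3}\Big)\ge\frac{(1-u)^3-12u^2}{1+2u}=1-5u+\frac{u^2(1-u)}{1+2u}.$$
This proves the lemma for $d=5$.

Finally let $d>5$. The ratio of the $k$th Taylor coefficients of $H_d$ and $H_5$ is $(5/2)_k/(d/2)_k$. Both this ratio and $\zeta^k$ are non-increasing in $k$. Chebyshev's sum inequality, weighted by the coefficients of $H_5$, gives $H_d(\zeta)/H_d(1)\ge H_5(\zeta)/H_5(1)$. By Bernoulli's inequality,
$$\Phi_d(u)\ge(1-u)^{d-5}\Phi_5(u)\ge\big(1-(d-5)u\big)(1-5u)\ge1-du.\qquad∎$$

**Proof of Theorem 4.1.** Put $\kappa=\|K_\circ\|^2=\int(K_\circ*\sigma)\,d\sigma=F(1)$, and define
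$$\Psi(z)=K_\circ(z)-\kappa\Big(1-\frac d8(|z|^2-2)\Big).$$

*Step 1: copositivity.* Let $f\in L^2$ be a centered probability density with finite second moment $m_2$. Expanding $\|f*\sigma-K_\circ\|^2\ge0$ and applying Lemma 4.3 gives
$$\iint K_\circ(z-z')f(z)f(z')\ge2\int F(|z|^2)f(z)-\kappa\ge\kappa\Big(1-\frac d4(m_2-1)\Big).$$
Since $\iint|z-z'|^2f(z)f(z')=2m_2$, this says that $\iint\Psi(z-z')f(z)f(z')\ge0$. The last inequality is unaffected by translating $f$ or multiplying it by a positive constant. Apply it to $f=\sum_ib_i\phi_s(\cdot-z_i)$ with $b_i\ge0$. The continuous function $\Psi_s=\Psi*\phi_s*\phi_s$ then satisfies
$$\sum_{i,k}b_ib_k\Psi_s(z_i-z_k)\ge0.\tag{10}$$

*Step 2: optimality.* Let $K\in\mathcal C_d$, normalized to have mass $1$ and covariance $(2/d)I$, as $K_\circ$ does. Factor a Gram matrix of $K$ as $BB^\top$ with $B\ge0$, and sum (10) over the columns of $B$. This gives
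$$\sum_{i,k=1}^n(\Psi_sK)(z_i-z_k)\ge0\qquad\text{for all }z_1,\dots,z_n.$$
Take the points independent and uniform in a cube $W$. Taking expectations, dividing by $n^2$ and letting $n\to\infty$ gives $\iint_{W\times W}(\Psi_sK)(z-z')\ge0$.

The function $\Psi_sK$ is integrable because $K$ has a finite second moment. Divide by the volume of $W$ and let $W\uparrow\mathbb R^d$. Dominated convergence yields $\int\Psi_sK\ge0$.

Now let $s\to0$. The smoothed $K_\circ$ converges in $L^2$, and smoothing changes the quadratic part of $\Psi$ by a constant of order $s^2$. Since $\int|z|^2K=2$, we obtain $\langle K_\circ,K\rangle\ge\kappa$. Hence
$$\|K\|^2\ge\|K_\circ\|^2+\|K-K_\circ\|^2,$$
so $\operatorname{eff}(K)\le\operatorname{eff}(K_\circ)$. Conversely, the kernels $(\sigma*\phi_s)*(\sigma*\phi_s)$ lie in $\mathcal C_d$, and their efficiencies tend to $\operatorname{eff}(K_\circ)$ by Lemma 2.4.

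*Step 3: the value.* Let $S=2\pi^{d/2}/\Gamma(d/2)$ be the area of the unit sphere. Integration in polar coordinates gives
$$\Lambda(E)=\frac{2d(d+2)}{S\,(d+4)^{1+d/2}},\qquad\Lambda(K_\circ)=\frac{2\,\mathrm B(\frac d2-1,d-2)}{S\,(2d)^{d/2}\,\mathrm B(\frac{d-1}2,\frac{d-1}2)^2}.\tag{11}$$
Their ratio is the stated value, and Stirling's formula gives its asymptotics. ∎

**Proof of Proposition 4.2.** Normalize $K$ so that $K=\mathbb E[\phi_s]$ for a random scale $s$ with $\mathbb E[s^2]=1$. Jensen's inequality gives
$$\widehat K(\xi)=\mathbb E\big[e^{-s^2|\xi|^2/2}\big]\ge e^{-|\xi|^2/2}.$$
By Plancherel's theorem, $\Lambda(K)\ge\Lambda(\phi_1)=(4\pi)^{-d/2}$. The formulas now follow from (11) and Stirling's formula. ∎
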